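# A SHORT PROOF OF THE FUNCTIONAL LIMIT THEOREM FOR THE NADARAYA–WATSON ESTIMATE OF A POISSON REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the Babilua–Nadaraya theorem on the convergence of the integrated Nadaraya–Watson estimate of a Poisson regression function to a Wiener process in $C[a,1-a]$, $0<a<1/2$. The design is equidistant, the kernel is a symmetric density on $[-1,1]$, and the regression function is continuous and positive. The proof rests on the periodicity of the denominator of the estimate. It needs no bounded variation, and the bandwidth $b_n\to0$ need only be large enough for the estimate to be defined. Centering at the regression function itself requires, as before, two bounded derivatives and $nb_n^4\to0$.

2020 *Mathematics Subject Classification.* Primary 60F17; Secondary 62G08.

*Key words and phrases.* Poisson regression function; Nadaraya–Watson estimate; Wiener process; Weak convergence; Uniform convergence.

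Let $\lambda(x)$ be a positive function on $[0,1]$, and let $Y_1,\dots,Y_n$ be independent Poisson random variables with means $\lambda(x_1),\dots,\lambda(x_n)$, where

$$x_i=\frac{2i-1}{2n}.$$

Given a symmetric probability density $K$ and positive numbers $b=b_n\to0$, the Nadaraya–Watson estimate [5, 9] of $\lambda$ is

$$\widehat\lambda_n(x)=\frac{\lambda_{1n}(x)}{\lambda_{2n}(x)},\qquad \lambda_{1n}(x)=\frac1{nb}\sum_{i=1}^nK\Big(\frac{x-x_i}{b}\Big)Y_i,\qquad \lambda_{2n}(x)=\frac1{nb}\sum_{i=1}^nK\Big(\frac{x-x_i}{b}\Big).$$

Fix $0<a<1/2$ and put $I=[a,1-a]$ and $\varphi=\lambda^{-1/2}$. For $t\in I$, define

$$\overline\xi_n(t)=\sqrt n\int_a^t\big(\widehat\lambda_n(u)-\mathbf E\,\widehat\lambda_n(u)\big)\varphi(u)\,du,\qquad \xi_n(t)=\sqrt n\int_a^t\big(\widehat\lambda_n(u)-\lambda(u)\big)\varphi(u)\,du.$$

The main theorem of Babilua and Nadaraya [1, Theorem 2] asserts that these processes converge to a Wiener process. (The weight is printed there as $\psi$, but the proof uses $\varphi$.) It assumes that $K$ is of bounded variation and vanishes outside $(-1,1)$, that $\lambda$ is continuous, positive and of bounded variation, and that $nb_n^2\to\infty$. For $\xi_n$ it also assumes two bounded derivatives of $\lambda$ and $nb_n^4\to0$. The argument relies on three lemmas stated there without proof: an approximation of kernel sums by integrals, a central limit theorem for weighted integrals of the estimate, and a bound for their moments of order $s>2$.

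The same estimate was studied for Bernoulli observations in [7]. Related limit theorems for smoothers without a denominator are given in [10] for empirical processes, and in [3] for dependent observations, by Gaussian approximation.

Our purpose is to prove the theorem of [1] without those lemmas. We keep the standard scheme used in [1], namely tightness and convergence of finite-dimensional distributions. The simplification is that the denominator is never approximated. Since it is periodic on $I$, it can be absorbed into the kernel, and $\widehat\lambda_n$ becomes *exactly* a convolution estimate of Priestley–Chao type [8]. Tightness, the limiting covariance and the bias then take a few lines each. Dividing a function by the sum of its translates is the usual construction of a partition of unity. For a random design, an analogous "effective kernel" representation of the mean of the estimate was found by Lombardi and Schneider [4].

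Assume that:

$1^0$. $K$ is a symmetric probability density with $K(x)=0$ for $|x|\ge1$;

$2^0$. $b_n\to0$, and $\lambda_{2n}>0$ on $I$ for all large $n$, i.e., the estimate is defined on $I$;

$3^0$. $\lambda$ is continuous and positive on $[0,1]$.

These conditions follow from those of [1], and only $2^0$ needs a comment. A density of bounded variation is positive at some point of continuity, hence on some interval. For large $n$ this interval contains one of the points $(u-x_i)/b$, whatever $u\in I$, because these points run across $[-1,1]$ with step $1/(nb)\to0$.

**Lemma 1.** *Under conditions $1^0$ and $2^0$, for all large $n$ there is a symmetric probability density $k_n$, vanishing outside $(-b,b)$, such that*

$$\widehat\lambda_n(u)=\frac1n\sum_{i=1}^nk_n(u-x_i)Y_i,\qquad \frac1n\sum_{i=1}^nk_n(u-x_i)=1,\qquad u\in I. \tag{1}$$

*Proof.* Let $n$ be so large that $b<a$, $1/n<1-2a$ and $\lambda_{2n}>0$ on $I$. The function

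$$D_n(v)=\sum_{j\in\mathbb Z}K\Big(\frac{v+j/n}{b}\Big)$$

is even and has period $1/n$. For $u\in I$, the points $x_j=(2j-1)/(2n)$ with $j\notin\{1,\dots,n\}$ are farther than $b$ from $u$. Hence

$$D_n(u-x_i)=\sum_{j\in\mathbb Z}K\Big(\frac{u-x_j}{b}\Big)=nb\,\lambda_{2n}(u),\qquad i=1,\dots,n.$$

Since $I$ contains a full period, $D_n>0$ everywhere. The function

$$k_n(v)=\frac{nK(v/b)}{D_n(v)}$$

is therefore nonnegative and even, vanishes outside $(-b,b)$, and satisfies (1). Finally, by the periodicity of $D_n$,

$$\int_{-\infty}^{\infty}k_n(v)\,dv=\int_0^{1/n}\sum_{j\in\mathbb Z}k_n(v+j/n)\,dv=\int_0^{1/n}n\,dv=1.\qquad\square$$

Besides Lemma 1, we use two classical facts.

**(L)** *Lyapunov's theorem.* For each $n$, let $Z_{n1},\dots,Z_{nn}$ be independent centered random vectors in $\mathbb R^m$. If the covariance matrix of their sum tends to $\Sigma$ and $\sum_i\mathbf E|Z_{ni}|^4\to0$, then the sum converges in distribution to $N(0,\Sigma)$.

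**(K)** *Kolmogorov's criterion* [2, Theorems 8.1 and 12.3]. Let $X_n$ and $X$ be continuous processes on $I$, with $X_n(a)=0$ and $\mathbf E|X_n(t)-X_n(s)|^4\le C(t-s)^2$ for all $n,s,t$. If the finite-dimensional distributions of $X_n$ converge to those of $X$, then $X_n\xrightarrow{d}X$ in $C(I)$.

**Theorem 1.** *Let conditions $1^0$–$3^0$ hold, and let $W(t)=w(t-a)$, $t\in I$, where $w$ is a standard Wiener process.*

(a) *For every continuous functional $f$ on $C(I)$, we have $f(\overline\xi_n)\xrightarrow{d}f(W)$.*

(b) *If, in addition, $\lambda$ has bounded first and second derivatives and $nb_n^4\to0$, then also $f(\xi_n)\xrightarrow{d}f(W)$.*

*Proof.* The variables $\eta_i=(Y_i-\lambda(x_i))\varphi(x_i)$ are independent and satisfy

$$\mathbf E\,\eta_i=0,\qquad \mathbf E\,\eta_i^2=1,\qquad \mathbf E\,\eta_i^4=3+\frac1{\lambda(x_i)}\le\mu:=3+\frac1{\min\lambda}.$$

Put $M=\max\varphi/\min\varphi$. By Lemma 1,

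$$\overline\xi_n(t)=\frac1{\sqrt n}\sum_{i=1}^nq_i(t)\eta_i,\qquad q_i(t)=\int_a^tk_n(u-x_i)\frac{\varphi(u)}{\varphi(x_i)}\,du\in[0,M].$$

*Tightness.* Let $s<t$ and $d_i=q_i(t)-q_i(s)$. Then $0\le d_i\le M$, and the second identity in (1) gives $\sum_id_i\le Mn(t-s)$. Thus $\sum_id_i^2\le M^2n(t-s)$, and

$$\mathbf E\,|\overline\xi_n(t)-\overline\xi_n(s)|^4=\frac1{n^2}\Big(\sum_id_i^4\,\mathbf E\,\eta_i^4+3\sum_{i\ne j}d_i^2d_j^2\Big)\le\frac{\mu}{n^2}\Big(\sum_id_i^2\Big)^2\le\mu M^4(t-s)^2. \tag{2}$$

*Finite-dimensional distributions.* Call an index $i$ *regular for $t$* if the interval $(x_i-b,x_i+b)$ contains neither $a$ nor $t$. All but at most $4nb+2=o(n)$ indices are regular. For a regular $i$, the density $k_n(\cdot-x_i)$ has all its mass in $[a,t]$ if $x_i\in[a,t]$, and none otherwise. By the uniform continuity of $\varphi$, it follows that $q_i(t)=\mathbf 1_{[a,t]}(x_i)+o(1)$ uniformly over regular $i$. Since all $q_i$ are bounded by $M$,

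$$\mathbf E\,\overline\xi_n(s)\overline\xi_n(t)=\frac1n\sum_{i=1}^nq_i(s)q_i(t)\longrightarrow\min(s,t)-a=\mathbf E\,W(s)W(t).$$

For $t_1,\dots,t_m\in I$, the vectors $Z_{ni}=n^{-1/2}\big(q_i(t_1),\dots,q_i(t_m)\big)\eta_i$ satisfy $\sum_i\mathbf E|Z_{ni}|^4\le m^2M^4\mu/n\to0$. By (L), the finite-dimensional distributions of $\overline\xi_n$ converge to those of $W$. Together with (2) and (K), this gives $\overline\xi_n\xrightarrow{d}W$ in $C(I)$, which proves (a).

*Bias.* By (1),

$$\xi_n(t)-\overline\xi_n(t)=\frac1{\sqrt n}\sum_{i=1}^nr_i(t),\qquad r_i(t)=\int_a^tk_n(u-x_i)\,\varphi(u)\big(\lambda(x_i)-\lambda(u)\big)\,du.$$

Under the conditions of (b), $\varphi$ and $\lambda'$ are Lipschitz. Hence, uniformly in $i$ and $|u-x_i|<b$,

$$\varphi(u)\big(\lambda(x_i)-\lambda(u)\big)=\varphi(x_i)\lambda'(x_i)(x_i-u)+O(b^2).$$

Thus $r_i(t)=O(b)$ for every $i$. If $i$ is regular for $t$, the linear term integrates to zero because $k_n$ is symmetric, and so $r_i(t)=O(b^2)$. These bounds are uniform in $i$ and $t$, whence

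$$\sup_{t\in I}|\xi_n(t)-\overline\xi_n(t)|=O\Big(\frac{nb^2+(4nb+2)b}{\sqrt n}\Big)=O\Big(\sqrt n\,b^2+\frac b{\sqrt n}\Big)\longrightarrow0.$$

Therefore $\xi_n\xrightarrow{d}W$ in $C(I)$, which proves (b). $\square$

Taking $f(x)=\max_{t\in I}x(t)$ and using the reflection principle, we recover the limit law on which the goodness-of-fit test of [1] is based.

**Corollary 1.** *Under the conditions of Theorem 1(b), for every $z>0$,*

$$\mathbf P\Big\{\max_{t\in I}\xi_n(t)>z\Big\}\longrightarrow\frac2{\sqrt{2\pi(1-2a)}}\int_z^\infty\exp\Big\{-\frac{x^2}{2(1-2a)}\Big\}\,dx.$$

**Remark 1.** Theorem 1 contains Theorem 2 of [1], and dispenses with its assumptions of bounded variation and with the condition $nb_n^2\to\infty$. That condition is what makes the error $O(1/(nb_n))$ of a Riemann sum negligible compared with $n^{-1/2}$. Lemma 1 has no such error. For example, if $K>0$ on $(-1,1)$, then any $b_n\to0$ with $b_n>1/(2n)$ satisfies $2^0$.

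For completeness, we also prove the other result of [1], on uniform consistency (Theorem 1 and Corollary 1 there). It is independent of the above, and $K$ need not have compact support. The method is a discrete form of Nadaraya's integration by parts [6], and does not require the assumption on the Fourier transform of $K$ made in [1].

**Theorem 2.** *Let $K$ be a symmetric probability density of bounded variation on the line, let $b_n\to0$, and let $3^0$ hold. Put $\Delta_n=\sup_{x\in[0,1]}|\widehat\lambda_n(x)-\lambda(x)|$.*

(a) *If $nb_n^2\to\infty$, then $\Delta_n\to0$ in probability.*

(b) *If $\sum_n(nb_n^2)^{-s/2}<\infty$ for some $s>2$, then $\Delta_n\to0$ almost surely.*

*Proof.* In both cases $nb\to\infty$. Let $V$ be the total variation of $K$. Replacing each term $K((x-x_i)/b)$ by the mean of $K((x-u)/b)$ over $|u-x_i|\le1/(2n)$ changes any sum of these terms by at most $V$. Hence, for fixed $\delta>0$ and $n>1/\delta$, and for all $x\in[0,1]$,

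$$\lambda_{2n}(x)\ge\int_0^{1/(2b)}K(v)\,dv-\frac V{nb}\longrightarrow\frac12,$$

$$\frac1{nb}\sum_{|x_i-x|>\delta}K\Big(\frac{x-x_i}b\Big)\le\int_{|v|>\delta/(2b)}K(v)\,dv+\frac V{nb}\longrightarrow0.$$

Since $\lambda$ is uniformly continuous, $\sup_x|\mathbf E\,\widehat\lambda_n(x)-\lambda(x)|\to0$.

Put $S_k=\sum_{i\le k}(Y_i-\lambda(x_i))$. For large $n$ we have $\lambda_{2n}\ge1/3$. Since $K$ vanishes at infinity, summation by parts gives

$$\sup_x|\widehat\lambda_n(x)-\mathbf E\,\widehat\lambda_n(x)|\le R_n:=\frac{3V}{nb}\max_{k\le n}|S_k|.$$

By the Doob and Marcinkiewicz–Zygmund inequalities, for $s\ge2$,

$$\mathbf E\max_{k\le n}|S_k|^s\le C_s\,n^{s/2}\max_i\mathbf E|Y_i-\lambda(x_i)|^s=O(n^{s/2}).$$

Thus $\mathbf E\,R_n^s=O\big((nb^2)^{-s/2}\big)$. Taking $s=2$ proves (a). Under the condition of (b), $\mathbf E\sum_nR_n^s<\infty$, so $R_n\to0$ almost surely. $\square$
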